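\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}
\usepackage{dsfont}
\hypersetup{colorlinks=true}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}

\title{\textbf{Convex Set Detection under Product Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The indicator function of a convex subset of $[0,1]^d$ is observed at $n$ design points, with Gaussian noise of fixed and known variance. The design is either a grid with the same number of arbitrarily spaced points on each axis, or a sample from a known law with independent atomless coordinates. We ask how much design mass the set needs in order to be detectable under every such design. For $d=1$ the answer is $\ln(n)/n$, by a theorem of Brunel. We prove that it is $n^{-3/4}\sqrt{\ln n}$ for $d=2$, that it is $n^{-2/3}$ up to logarithmic factors for $d=3$, and that it is $n^{-1/2}$ up to a factor $e^{O(\sqrt{\ln n})}$ for every fixed $d\geq4$. For $d\geq15$ it is exactly $n^{-1/2}$, the rate at which the sum of the observations detects a set of arbitrary shape.
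\end{abstract}

\section{Introduction}

Fix $d\geq1$, and suppose that we observe the pairs $(X_i,Y_i)$, where
\begin{equation}\label{Model}
Y_i=\mathds 1(X_i\in G)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here $G$ is an unknown compact convex subset of $[0,1]^d$. The $\xi_i$ are i.i.d.\ centered Gaussian variables of known variance $\sigma^2>0$, independent of the $X_i$. By a \emph{product design} we mean one of the following.
\begin{enumerate}
\item[(DD)] $n=N^d$, and the $X_i$ are the points of a grid $A_1\times\cdots\times A_d$, where each $A_j\subset[0,1]$ has $N$ elements. We let $\nu_j$ be the uniform law on $A_j$.
\item[(RD)] The $X_i$ are i.i.d., and their coordinates are independent, with known atomless laws $\nu_1,\ldots,\nu_d$ on $[0,1]$.
\end{enumerate}
In both cases we set $\nu=\nu_1\otimes\cdots\otimes\nu_d$. The size of $G$ is its \emph{mass} $\nu(G)$, that is, the expected proportion of observations that carry signal. We want to know which mass is needed to tell $G$ from the empty set.

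Brunel \cite[Theorem 1]{Brunel2014} solved this problem for $d=1$ and the regular or uniform design; see also \cite{Brunel2018}. The separation rate for segments is $\ln(n)/n$. Since the distribution function of $\nu_1$ maps segments to segments, his theorem covers all the one dimensional designs above. It says that a convex set becomes visible once it holds about $\ln n$ design points, however these points are spaced. In \cite[Section 4]{Brunel2014} he asks what remains of his results in higher dimension, and conjectures that the separation rate for convex sets is still $\ln(n)/n$.

That conjecture concerns an evenly spread design, and we do not contradict it. We determine how far the design-free form of the theorem extends. Some restriction on the design is needed: every subset of $n$ points on a circle is cut out by a convex set, so convexity says nothing about such a design. Product designs are the natural candidates. They arise from the regular and uniform designs by a monotone change of scale on each axis, which is the invariance just used for $d=1$. They also keep convexity informative for other purposes: convex sets can be learned under all product laws, with a sample size that does not depend on the law \cite{HarmsYoshida}.

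Earlier detection results restrict either the design or the shape. Arias-Castro, Donoho and Huo \cite{ADH} treat geometric objects, including convex ones, on the regular grid. Arias-Castro, Cand\`es and Durand \cite{ACD} treat general clusters when the nodes are evenly spread. Walther \cite{Walther} allows a general design law, for rectangles parallel to the axes and binary labels. We know of no previous bound for convex sets under arbitrary product designs, $d\geq2$, beyond the immediate ones, $\ln(n)/n$ from below and $n^{-1/2}$ from above.

We borrow several ideas. The reduction of a lower bound to the overlap of two random sets is classical, see \cite{ABDL}. Dillon \cite{Dillon} and Ambrus, Balko, Frankl, Jung and Nasz\'odi \cite{ABFJN}, in work on Helly numbers, found empty convex polygons with many vertices along the bent diagonals of uneven grids. Our lower bounds for $d=2,3$ use this effect. Grids with widely separated scales serve as extremal examples for convexity in \cite{BMN}. Hiding a set by randomizing it at every scale is the idea behind the unpredictable paths of \cite{BPP}, applied to detection in \cite{ACHZ}. Our main construction shows that, for $d\geq4$, such a randomization can be carried out with convex sets.

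\subsection{Notation}

We write $\PP_G$ for the law of the observations, $\#S$ for the cardinality of $S$ and $\conv S$ for its convex hull. A \emph{box} is a product of intervals. The dimension $d$ and the noise level $\sigma$ are fixed. The letters $c,C$, with or without a numerical subscript, denote positive constants that depend on $d$ and $\sigma$ only. Limits are taken as $n\to\infty$, along $d$-th powers in the case (DD).

Given $h>0$, we test $H_0:G=\emptyset$ against $H_1:\nu(G)\geq h$. The smallest possible sum of the two error probabilities is
$$\gamma_n(h,\nu)=\inf_\psi\Big(\PP_\emptyset[\psi=1]+\sup_{G\text{ convex},\ \nu(G)\geq h}\PP_G[\psi=0]\Big),$$
where the test $\psi$ may depend on $\nu$, $\sigma$ and $h$. Its worst-case value is
$$\Gamma_n(h)=\sup_\nu\gamma_n(h,\nu),$$
the supremum being over all designs of the type under consideration, (DD) or (RD). We call $r_n$ a \emph{worst-case separation rate} if $\Gamma_n(h_n)\to0$ whenever $h_n/r_n\to\infty$, and $\Gamma_n(h_n)\to1$ whenever $h_n/r_n\to0$.

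\subsection{Contributions of the paper}

The following results hold for both (DD) and (RD).
\begin{enumerate}
\item In the plane, the worst-case separation rate is $n^{-3/4}\sqrt{\ln n}$. The $\ln n$ design points that suffice on the line become $n^{1/4}\sqrt{\ln n}$ points.
\item For $d=3$, the threshold lies between constant multiples of $n^{-2/3}(\ln n)^{1/2}$ and $n^{-2/3}(\ln n)^{5/3}$.
\item The exponents $1,3/4,2/3$ suggest the formula $(d+1)/(2d)$. This formula fails for every $d\geq4$, where the exponent is $1/2$. For $d\geq15$ the worst-case separation rate is exactly $n^{-1/2}$.
\end{enumerate}
The least favorable designs depend on $n$. For (RD), we also show that a single design, with a positive density, defeats all tests along a subsequence.

\subsection{Organization of the paper}

Section \ref{SecLow} presents the tests and the results for $d=2,3$. Section \ref{SecHigh} presents the lower bounds for $d\geq4$. Section \ref{SecDisc} collects the rates and lists what is left open. All proofs are in Section \ref{SecProofs}.

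\section{Detection of a set in dimensions two and three}\label{SecLow}

A scan over boxes finds $G$ if it contains a box of mass $C\ln(n)/n$. We show that otherwise half of the mass of $G$ lies on axis-parallel chords whose one dimensional mass is $O((\ln(n)/n)^{1/d})$.

In the plane, one line meets all the vertical chords of $G$, and another meets all the horizontal ones. Half of the mass of $G$ is therefore confined to a narrow band around two lines, and a scan over such bands detects a mass of order $(\ln(n)/n)^{3/4}$. The sharp logarithm needs a second test. Where the chords are heavier than $Cn^{-1/2}$, the signal comes in small solid cells, and we count the cells of a band whose sums are large.

\begin{theorem}\label{Thm2}
Let $d=2$ and let the design be of type (DD) or (RD). There are constants $c,C$ such that
$$\Gamma_n\big(Cn^{-3/4}\sqrt{\ln n}\big)\longrightarrow0\qquad\text{and}\qquad\Gamma_n\big(cn^{-3/4}\sqrt{\ln n}\big)\longrightarrow1.$$
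\end{theorem}

For $d=3$, no single plane need meet all the vertical chords. We cut the projection of $G$ into triangles and use one plane above each of them. Under a product measure, the triangles can be chosen so that the square roots of their masses have sum $O(\ln n)$.

\begin{theorem}\label{Thm3}
Let $d=3$ and let the design be of type (DD) or (RD). There are constants $c,C$ such that
$$\Gamma_n\big(Cn^{-2/3}(\ln n)^{5/3}\big)\longrightarrow0\qquad\text{and}\qquad\Gamma_n\big(cn^{-2/3}(\ln n)^{1/2}\big)\longrightarrow1.$$
\end{theorem}

For (DD), the lower bounds in both theorems hold for grids arbitrarily close to the regular one. A slight quadratic change of scale puts the points of each diagonal hyperplane in convex position, and then any subset of one such hyperplane is cut out by a convex set.

\section{Hiding a set in dimensions four and higher}\label{SecHigh}

A grid with $N$ points per axis has at most $2N^{d-1}$ points in convex position, since each line carries at most two of them. A signal placed inside one known set of this size is found as soon as it has much more than $N^{(d-1)/2}$ points. To hide about $N^{d/2}$ points, the support of the signal must itself be hard to predict.

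We use a grid made of nested clusters. Within each cluster that it visits, $G$ selects subclusters lying along a flat, whose position is drawn independently from one cluster to another. Each level of the grid is bent, by a map acting separately on each coordinate, so that the convex hull of the selected points is a thin wedge near each of them and catches no other grid point. The flats must have codimension at least two, and they must carry about the square root of the number of subclusters. The two requirements become compatible at $d=4$.

\begin{theorem}\label{Thm4}
Let $d\geq4$ and let the design be of type (DD) or (RD). If $h_n\sqrt n\to\infty$, then $\Gamma_n(h_n)\to0$. There is a constant $C$ such that
$$\Gamma_n\big(n^{-1/2}e^{-C\sqrt{\ln n}}\big)\longrightarrow1.$$
\end{theorem}

With more coordinates, $G$ can select more than the square root of the number of subclusters, and the loss disappears.

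\begin{theorem}\label{Thm15}
Let $d\geq15$ and let the design be of type (DD) or (RD). If $h_n\sqrt n\to0$, then $\Gamma_n(h_n)\to1$. Hence $n^{-1/2}$ is the worst-case separation rate.
\end{theorem}

Random designs for different sample sizes can be merged.

\begin{corollary}\label{CorFixed}
Let $d\geq2$. Let $\ell_n$ be $n^{-(d+1)/(2d)}\sqrt{\ln n}$ if $d\leq3$, the sequence $n^{-1/2}e^{-C\sqrt{\ln n}}$ of Theorem \ref{Thm4} if $4\leq d\leq14$, and $n^{-1/2}$ if $d\geq15$. For every positive sequence $h_n=o(\ell_n)$, there is a product law $\nu$ with a positive density, not depending on $n$, such that under (RD)
$$\limsup_{n\to\infty}\gamma_n(h_n,\nu)=1.$$
\end{corollary}

\section{Conclusion and discussion}\label{SecDisc}

Table \ref{Table1} gathers the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Lower bound & Upper bound\\
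\hline
$d=1$, from \cite{Brunel2014} & $\ln(n)/n$ & $\ln(n)/n$\\
\hline
$d=2$ & $n^{-3/4}(\ln n)^{1/2}$ & $n^{-3/4}(\ln n)^{1/2}$\\
\hline
$d=3$ & $n^{-2/3}(\ln n)^{1/2}$ & $n^{-2/3}(\ln n)^{5/3}$\\
\hline
$4\leq d\leq14$ & $n^{-1/2}e^{-C\sqrt{\ln n}}$ & $n^{-1/2}$\\
\hline
$d\geq15$ & $n^{-1/2}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\caption{Mass needed to detect a convex set under the worst product design, (DD) or (RD), up to constants.}
\label{Table1}
\end{table}

Thus convexity improves the worst-case exponent, compared with sets of arbitrary shape, if and only if $d\leq3$.

Corollary \ref{CorFixed} can also be read in the setting of \cite{Brunel2014}. Apply the distribution function of $\nu_j$ to the $j$-th coordinate. The design becomes uniform, the mass becomes the Lebesgue measure, and $G$ becomes a set that is convex after a known increasing change of scale on each axis. On the line this is the same prior knowledge as convexity. For $d\geq2$ it can leave sets of polynomially larger volume than $\ln(n)/n$ undetectable.

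We have not determined the power of the logarithm for $d=3$. Nor do we know the smallest dimension in which the rate is exactly $n^{-1/2}$; our results place it between $4$ and $15$.

\section{Proofs}\label{SecProofs}

Throughout, $n$ is large enough in terms of $d$ and $\sigma$. For a set $F$, let $n_F=\#\{i:X_i\in F\}$. We use the standard fact that, for fixed $k$, any $m$ affine functions on $\R^k$ produce $O(m^k)$ sign vectors in $\{-,0,+\}^m$.

\subsection{Three lemmas}

Let $\mathcal F$ be a family of Borel sets that cuts at most $n^a$ subsets out of any $n$ points, $a$ being a constant. The \emph{scan over $\mathcal F$} rejects $H_0$ if
$$\sum_{i=1}^nY_i\mathds 1(X_i\in F)>\sigma\sqrt{2(a+1)n_F\ln n}\quad\text{for some }F\in\mathcal F.$$
Put $C_1=\max(1,4\sigma\sqrt{a+1})$. We say that $\mathcal F$ \emph{sees} $G$ if there are $F\in\mathcal F$ and $v\geq\max(\nu(F),\ln(n)/n)$ such that
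\begin{equation}\label{Sees}
\nu(F\cap G)\geq C_1\sqrt{v\ln(n)/n}.
\end{equation}

\begin{lemma}\label{LemScan}
Under $H_0$, the scan rejects with probability at most $1/n$. If $\mathcal F$ sees $G$, it rejects with $\PP_G$-probability at least $1-C/\ln n$.
\end{lemma}

\begin{proof}
The first claim is a union bound, conditionally on the design. For the second, take $F$ and $v$ as in \eqref{Sees}. By Chebyshev's inequality, $n_F\leq2nv$ except with probability $1/(nv)\leq1/\ln n$. The threshold is then at most $\frac12C_1\sqrt{nv\ln n}$. The sum has mean at least $C_1\sqrt{nv\ln n}$ and variance at most $(1+\sigma^2)nv$, so Chebyshev's inequality applies again.
\end{proof}

For $p\in G$, the \emph{chord} through $p$ in direction $j$ is the intersection of $G$ with the line through $p$ parallel to the $j$-th axis. We identify it with an interval of that axis, and denote its $\nu_j$-mass by $t_j(p)$. Let $t(p)=\min_jt_j(p)$.

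\begin{lemma}\label{LemBox}
There is $G^*\subseteq G$ with $\nu(G^*)\geq\nu(G)/2$ such that every $p\in G^*$ is a corner of a box $I_1\times\cdots\times I_d\subseteq G$ with $\nu_j(I_j)\geq t_j(p)/(4d^2)$ for all $j$.
\end{lemma}

\begin{proof}
Partition each chord in direction $j$ into $2d$ intervals of equal length. If $p_j$ belongs to one of the first $d$ of them, let $I_j(p)$ be the part of that interval in $[p_j,\infty)$. Otherwise, let it be the part in $(-\infty,p_j]$. If the chord is a point, let $I_j(p)=\{p_j\}$.

For $x_j\in I_j(p)$, the number $p_j+d(x_j-p_j)$ belongs to the chord. So any $x\in\prod_jI_j(p)$ is the average of the $d$ points $p+d(x_j-p_j)\mathbf e_j$ of $G$, where $(\mathbf e_j)$ is the canonical basis. Hence this box lies in $G$.

Consider a chord of mass $t$. In each of its $2d$ pieces, the points with $\nu_j(I_j(p))<t/(4d^2)$ form an end of that piece, of mass at most $t/(4d^2)$. By Fubini's theorem, the points of $G$ that fail the requirement in direction $j$ have mass at most $\nu(G)/(2d)$. We remove them for every $j$.
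\end{proof}

Suppose that $\mathcal F$ contains all boxes and does not see $G$. Then every box $F\subseteq G$ has mass less than $C_1^2\ln(n)/n$, since otherwise \eqref{Sees} would hold with $v=\nu(F)$. By Lemma \ref{LemBox},
\begin{equation}\label{Thin}
t(p)<t_n:=4d^2\big(C_1^2\ln(n)/n\big)^{1/d}\qquad\text{for all }p\in G^*.
\end{equation}

We turn to the tool for lower bounds. Let $\kappa=e^{1/\sigma^2}-1$. A subset $S$ of a grid $A$ is \emph{closed} if $A\cap\conv S=S$. We say that a sequence $(k_N)$ \emph{can be hidden} if, for all large $N$, there are a grid with $N$ points per axis and a random closed subset $S$ of it, such that $\#S\geq k_N$ almost surely and
$$\E\big[e^{\kappa\#(S\cap S')}\big]\longrightarrow1\qquad\text{as }N\to\infty,$$
where $S'$ is an independent copy of $S$. The grid may lie anywhere in $\R^d$, since we can rescale it. It may also have fewer than $N$ points per axis, since adding values larger than the existing ones keeps $S$ closed.

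\begin{lemma}\label{LemHide}
Suppose that $(k_N)$ can be hidden. Let $N=\lceil n^{1/d}\rceil$ and $h_n\leq k_N/(2N^d)$. For both (DD) and (RD), there are designs $\nu$, depending on $n$, and random convex sets $G$ such that $\nu(G)\geq h_n$ almost surely and
\begin{equation}\label{Overlap}
\E\big[e^{\kappa n\nu(G\cap G')}\big]\longrightarrow1,
\end{equation}
where $G'$ is an independent copy of $G$. For (RD), $\nu$ has a positive density. Moreover, $\Gamma_n(h_n)\to1$.
\end{lemma}

\begin{proof}
For (DD), take the grid as the design and $G=\conv S$. Then $\nu(G)=\#S/N^d$ and $n\nu(G\cap G')=\#(S\cap S')$.

For (RD), place the grid $A=\prod_jA_j$ in $(0,1)^d$ and let $G=\conv S+[-\varepsilon,\varepsilon]^d$. Choose $\varepsilon>0$ so small that the cubes $x+[-\varepsilon,\varepsilon]^d$, $x\in A$, are disjoint and lie in $[0,1]^d$, and that, for every closed $S$, the set $G$ misses the cubes with $x\notin S$. Let $\nu_j$ be the mixture of the uniform laws on $A_j+[-\varepsilon,\varepsilon]$ and on $[0,1]$, with weights $1-n^{-2}$ and $n^{-2}$. Then $\nu(G)\geq\#S/(2N^d)$ and $n\nu(G\cap G')\leq\#(S\cap S')+d/n$. This gives \eqref{Overlap}.

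For fixed sets $G,G'$, the product of the likelihood ratios $d\PP_G/d\PP_\emptyset$ and $d\PP_{G'}/d\PP_\emptyset$ has null expectation $\E[\exp(n_{G\cap G'}/\sigma^2)]$. This equals $\exp(n\nu(G\cap G')/\sigma^2)$ for (DD) and $(1+\kappa\nu(G\cap G'))^n$ for (RD). Both are at most $\exp(\kappa n\nu(G\cap G'))$. Bounding the total variation distance between $\PP_\emptyset$ and the mixture of the $\PP_G$ by the Cauchy--Schwarz inequality, we get
\begin{equation}\label{Chi}
\gamma_n(h_n,\nu)\geq1-\frac12\Big(\E\big[e^{\kappa n\nu(G\cap G')}\big]-1\Big)^{1/2}.
\end{equation}
The last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm2}}

\paragraph{Upper bound}

Write $r_n=n^{-3/4}\sqrt{\ln n}$. Let $M_0$ be the power of $2$ in $(\sqrt n/2,\sqrt n]$, and let $M_k=2^{-k}M_0$ for $0\leq k\leq\log_2M_0$. For each $k$ and $j$, partition $[0,1]$ into $M_k$ intervals whose $\nu_j$-masses lie in $[1/(2M_k),2/M_k]$. This is possible for both types of design. The products of these intervals are the \emph{$k$-cells}, indexed by $\{1,\ldots,M_k\}^2$. The distance between two $k$-cells is the $\ell^\infty$ distance between their indices.

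The \emph{$k$-band} of a pair of lines is the family of $k$-cells within distance $300$ of a $k$-cell that meets one of the lines. A line meets at most $2M_k$ cells, because both indices are monotone along it. So a $k$-band has at most $CM_k$ cells. The cells that a line meets are determined by the signs of its equation at the corners of the cells. Hence the total number of bands is at most a fixed power of $n$.

\subparagraph{The tests}
The first test is the scan over the family $\mathcal F$ made of all boxes and, for each $0$-band, of the union of its cells.

For the second test, let $k\geq1$, $x_k=2^k/(6\sigma)$ and $\pi_k=\PP[Z>x_k]\leq e^{-x_k^2/2}$, where $Z$ is standard Gaussian. For a $k$-cell $Q$ with $n_Q\geq1$ and a $k$-band $\mathcal Q$, put
$$Z_Q=\frac1{\sigma\sqrt{n_Q}}\sum_{i:X_i\in Q}Y_i,\qquad H(\mathcal Q)=\sum_{Q\in\mathcal Q,\ n_Q\geq1}\big(\mathds 1(Z_Q>x_k)-\pi_k\big).$$
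Let $w_k=C_2(\sqrt{M_k\pi_k\ln n}+\ln n)$. Under $H_0$ and given the design, the indicators in $H(\mathcal Q)$ are independent with mean $\pi_k$. By Bernstein's inequality and a union bound, we can choose $C_2$ so that
\begin{equation}\label{Bern}
\PP_\emptyset\big[|H(\mathcal Q)|>w_k\text{ for some }k\geq1\text{ and some $k$-band }\mathcal Q\big]\leq1/n.
\end{equation}
The second test rejects if $H(\mathcal Q)>w_k$ for some $k\geq1$ and some $k$-band $\mathcal Q$. We reject $H_0$ when either test does. The error of the first kind is at most $2/n$.

\subparagraph{Power of the second test}
Suppose that $G$ contains $s$ cells of a $k$-band $\mathcal Q$, with $k\geq1$. Let $Z^0_Q$ and $H^0(\mathcal Q)$ be the statistics computed with $\xi_i$ in place of $Y_i$. For each of the $s$ cells, let
$$\zeta_Q=\mathds 1\big(n_Q\geq4^k/8,\ |Z_Q^0|<x_k\big).$$
If $\zeta_Q=1$, then $Z_Q=Z_Q^0+\sqrt{n_Q}/\sigma>x_k>Z_Q^0$. Since $Z_Q\geq Z_Q^0$ for all cells, we have $H(\mathcal Q)\geq H^0(\mathcal Q)+\sum\zeta_Q$.

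The count $n_Q$ has mean at least $n/(4M_k^2)\geq4^k/4\geq1$, and its variance is at most its mean. The Paley--Zygmund inequality gives $\E[\zeta_Q]\geq c_0:=\PP[|Z|<x_1]/8$. The $\zeta_Q$ have nonpositive covariances. Indeed, given the design the $Z_Q^0$ are independent and standard Gaussian. The counts are constant for (DD), and for (RD) the law of $n_{Q'}$ given $n_Q$ is stochastically decreasing in $n_Q$.

If $s\geq6w_k/c_0$, Chebyshev's inequality therefore gives $\sum\zeta_Q\geq3w_k$ except with probability $C/\ln n$. By \eqref{Bern}, applied to $H^0$, the second test then rejects with probability at least $1-C/\ln n$.

\subparagraph{Sets that escape both tests}
It remains to show that $\nu(G)\leq Cr_n$ whenever $\mathcal F$ does not see $G$ and, for all $k\geq1$, $G$ contains fewer than $6w_k/c_0$ cells of each $k$-band.

Take a line through a leftmost and a rightmost point of $G$. By convexity it meets every vertical chord. Likewise, take a line that meets every horizontal chord. Let $\mathcal Q_k$ be the $k$-band of this pair. Split $G^*$ into
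$$G_0=\{p\in G^*:t(p)\leq128/M_0\},\qquad G_k=\{p\in G^*:64/M_k<t(p)\leq128/M_k\},\quad k\geq1.$$
By \eqref{Thin}, only indices with $4^k\leq C\ln n$ are needed.

If $p\in G_k$, one of the two chords through $p$ has mass at most $128/M_k$, so it meets at most $258$ of the $k$-cells. It also meets one of the two lines. Thus the $k$-cell of $p$ and its neighbors belong to $\mathcal Q_k$.

In particular $G_0$ lies in the union of the cells of $\mathcal Q_0$, which has mass at most $Cn^{-1/2}$. Since \eqref{Sees} fails, $\nu(G_0)\leq Cr_n$.

If $k\geq1$ and $p\in G_k$, both sides of the box of Lemma \ref{LemBox} have mass greater than $4/M_k$. This box therefore contains a $k$-cell at distance $1$ from the cell of $p$. So $G_k$ is covered by the neighbors of fewer than $6w_k/c_0$ cells, and
$$\nu(G_k)\leq Cw_kM_k^{-2}\leq C4^k\big(\sqrt{\pi_k}\,r_n+\ln(n)/n\big).$$
The series $\sum_k4^k\sqrt{\pi_k}$ converges. Hence $\nu(G)\leq2\nu(G^*)\leq Cr_n+C(\ln n)^2/n$, as required.

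\paragraph{Lower bound}

We give the argument for any $d\geq2$. Let $\Psi(a)=(a_j+\theta a_j^2)_{j\leq d}$, and consider the grid $\Psi(\{1,\ldots,N\}^d)$. For an integer $o$, let $F_o=\{a\in\{1,\ldots,N\}^d:\sum_ja_j=o\}$. We claim that if $0<\theta<1/(dN^2)$, then $\Psi(S)$ is closed for every $S\subseteq F_o$.

Let $b\notin S$. It suffices to find a linear form that is positive on $\Psi(S)-\Psi(b)$. If $b\notin F_o$, one of the forms $\pm\sum_jx_j$ works, by the choice of $\theta$. If $b\in F_o$, then for all $a\in S$,
$$\sum_j\frac{\Psi(a)_j-\Psi(b)_j}{1+2\theta b_j}=\sum_j(a_j-b_j)+\theta\sum_j\frac{(a_j-b_j)^2}{1+2\theta b_j}>0,$$
because the first sum on the right is zero. This proves the claim.

Let $M=\lfloor N/d\rfloor$. For each of the $M$ integers $o\in((d-1)M,dM]$ we have $\#F_o\geq M^{d-1}$, since $a_1,\ldots,a_{d-1}$ can be chosen freely in $\{1,\ldots,M\}$. Draw $o$ uniformly among these integers, and then a uniform subset $S$ of $F_o$ with $k$ elements. Given $o$, a fixed set of $i$ points lies in $S$ with probability at most $(k/M^{d-1})^i$. Expanding $e^{\kappa\#(S\cap S')}$ over the subsets of $S\cap S'$, we obtain
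$$\E\big[e^{\kappa\#(S\cap S')}\big]\leq1+\frac1M\Big(1+\frac{(e^\kappa-1)k}{M^{d-1}}\Big)^k\leq1+\frac1M\exp\Big(\frac{(e^\kappa-1)k^2}{M^{d-1}}\Big).$$
This is at most $1+M^{-1/2}$ if $k^2\leq M^{d-1}\ln(M)/(2e^\kappa-2)$. So $k_N=c\sqrt{N^{d-1}\ln N}$ can be hidden, and Lemma \ref{LemHide} yields, with another constant $c$,
\begin{equation}\label{Flat}
\Gamma_n\big(cn^{-(d+1)/(2d)}\sqrt{\ln n}\big)\longrightarrow1.
\end{equation}
Taking $d=2$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Thm3}}

The lower bound is \eqref{Flat} with $d=3$. We prove the upper bound.

\paragraph{The test}
Write $x_{-j}\in\R^2$ for $x$ without its $j$-th coordinate, and $\nu_{-j}$ for the corresponding marginal of $\nu$. Let $[\alpha;\alpha']$ be the closed interval with endpoints $\alpha,\alpha'$, in either order. For $t>0$, a triangle $\Delta\subset\R^2$, possibly degenerate, and an affine function $f$ on $\R^2$, let
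$$F_t(j,\Delta,f)=\big\{x:\ x_{-j}\in\Delta,\ \nu_j\big([x_j;f(x_{-j})]\big)\leq t\big\}.$$
By Fubini's theorem, this set has mass at most $2t\,\nu_{-j}(\Delta)$.

For a given $x$, the second condition says that $f(x_{-j})$ lies in an interval that does not depend on $f$. It is thus decided by the signs of at most two affine functions of the coefficients of $f$. Also, $\Delta$ is an intersection of at most four half-planes. So for each $t$, the boxes and the sets $F_t(j,\Delta,f)$ cut at most $n^a$ subsets out of $n$ points, where $a$ is an absolute constant. This fixes $C_1$, and then $t_n$ in \eqref{Thin}. Let $\mathcal F$ be this family for $t=t_n$. Our test is the scan over $\mathcal F$.

Suppose that $\mathcal F$ does not see $G$. By Lemma \ref{LemScan}, it suffices to prove that $\nu(G)\leq Ct_n^2\ln n$. By \eqref{Thin}, $G^*$ is covered by the three sets $G_j=\{p\in G:t_j(p)\leq t_n\}$. By symmetry we only bound $\nu(G_3)$.

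\paragraph{Cutting the projection into triangles}
Let $D$ be the projection of $G$ on the first two coordinates, and define the integer $m$ by $t_n\leq2^{-m}<2t_n$. For $j=1,2$, choose a continuous nondecreasing $\varphi_j:[0,1]\to[0,1]$ such that
$$\nu_j([\alpha,\alpha'])\leq\varphi_j(\alpha')-\varphi_j(\alpha)+n^{-1/3}\qquad\text{for }\alpha\leq\alpha'.$$
For (RD) we take the distribution function. For (DD) we interpolate it linearly between the points of $A_j$, and extend it by constants.

Assume first that $D$ has nonempty interior. Along its boundary each coordinate goes up once and down once, so the total variations of $\varphi_1(x_1)$ and $\varphi_2(x_2)$ add up to at most $4$. Bisect the boundary repeatedly with respect to this sum. At level $k=0,\ldots,m$ we get $2^k$ arcs. Each of them lies in a rectangle whose sides have mass at most $4\cdot2^{-k}+n^{-1/3}\leq5\cdot2^{-k}$.

The convex hull of an arc is the union of the convex hulls of its two halves and of the triangle spanned by its endpoints and its bisection point. Consequently, $D$ is the union of
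\begin{itemize}
\item $2^k$ triangles of mass at most $25\cdot4^{-k}$ each, for every $k=0,\ldots,m-1$;
\item a remainder of mass at most $2^m\cdot25\cdot4^{-m}\leq50t_n$.
\end{itemize}
If $D$ has empty interior, we regard it as a single triangle of level $0$.

\paragraph{Summing the masses}
Let $\Delta$ be one of the triangles of level $k$. Choose a point of $G$ above each extreme point of $\Delta$, and an affine function $f$ whose graph passes through these points. The graph of $f$ above $\Delta$ lies in $G$, so it meets every vertical chord above $\Delta$. Hence the part of $G_3$ above $\Delta$ lies in $F=F_{t_n}(3,\Delta,f)$.

The number $v=50t_n4^{-k}$ is at least $\nu(F)$, and at least $t_n^3\geq\ln(n)/n$. Since \eqref{Sees} fails and $C_1^2\ln(n)/n=(t_n/36)^3$,
$$\nu(F\cap G)\leq\sqrt{50t_n4^{-k}(t_n/36)^3}\leq2^{-k}t_n^2.$$
By Fubini's theorem, the part of $G_3$ above the remainder has mass at most $50t_n^2$. Altogether, $\nu(G_3)\leq(m+50)t_n^2\leq Cn^{-2/3}(\ln n)^{5/3}$. \hfill$\blacksquare$

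\subsection{Nested grids}\label{SecNested}

This subsection prepares the proofs of Theorems \ref{Thm4} and \ref{Thm15}. Let $\mathcal U$ be a finite set of linear forms on $\R^d$, with a distinguished element $u_0$. Put
$$V=\{x:u(x)=0\text{ for all }u\in\mathcal U\},\qquad W=\{x:u(x)>0\text{ for all }u\in\mathcal U\}.$$
The set $W$ is an open cone, and $W+V=W$.

A \emph{pattern} for $\mathcal U$ consists of a finite grid $B\subset\R^d$, whose points we call digits, a partition of $B$ into \emph{classes}, and a map of the form $q(x)=(\omega_jx_j^2)_{j\leq d}$ with real $\omega_j$. We require the following for all distinct $a,b\in B$, with $v=a-b$.
\begin{enumerate}
\item[(P1)] If $v\notin V$, then $u(v)>0$ for some $u\in\mathcal U$.
\item[(P2)] If $v\in V$, then $u_0(q(v))>0$.
\item[(P3)] If $a$ and $b$ are in the same class, then $v\in V$ and $q(v)\in W$.
\end{enumerate}

Given patterns $B_1,\ldots,B_T$, a \emph{word} is an element $(a^1,\ldots,a^T)$ of $B_1\times\cdots\times B_T$. A set of words is \emph{admissible} if, for any two of its words, the digits at the first position where they differ are in the same class. A \emph{grid embedding} is a map $\Phi$ from words to $\R^d$ whose $j$-th coordinate is an injective function of $(a^1_j,\ldots,a^T_j)$, for each $j$. Its image is a grid. The number of points on its $j$-th axis is the product of the corresponding numbers for $B_1,\ldots,B_T$.

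\begin{lemma}\label{LemNested}
Let $B_1,\ldots,B_T$ be patterns for the same $\mathcal U$, and let $E$ be a finite subset of $W$. There is a grid embedding $\Phi$ such that, for every admissible set $S$ and every word $w\notin S$, some linear form is positive on $E$ and on $\Phi(S)-\Phi(w)$. In particular, $\Phi(S)$ is closed in the image of $\Phi$ for every admissible $S$.
\end{lemma}

\begin{proof}
For $S=\emptyset$ the form $u_0$ works. This settles the case $T=0$, where there is only the empty word. We proceed by induction on $T$.

Let $q$ be the map of the pattern $B_1$, and let $\Psi(x)=x+\theta q(x)$. Its differential at $b$ is the diagonal matrix $D_b$ with entries $1+2\theta\omega_jb_j$, which tends to the identity as $\theta\to0$. For small $\theta$ and $a,b\in B_1$,
\begin{equation}\label{Taylor}
D_b^{-1}\big(\Psi(a)-\Psi(b)\big)=(a-b)+\theta D_b^{-1}q(a-b).
\end{equation}
Fix $\theta>0$ so small that each coordinate of $\Psi$ is a strictly increasing function of its variable on an open box containing $B_1$, and that the following hold for all $b\in B_1$ and $a\in B_1\setminus\{b\}$:
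\begin{enumerate}[(i)]
\item $D_b^{-1}E\subseteq W$;
\item $u(\Psi(a)-\Psi(b))>0$ for all $u\in\mathcal U$ such that $u(a-b)>0$;
\item $u_0\big(D_b^{-1}(\Psi(a)-\Psi(b))\big)>0$ if $a-b\in V$;
\item $D_b^{-1}(\Psi(a)-\Psi(b))\in W$ if $a$ and $b$ are in the same class.
\end{enumerate}
Conditions (i) and (ii) hold for small $\theta$ by continuity. In (iii) and (iv), all the forms of $\mathcal U$ vanish on the first term on the right of \eqref{Taylor}. After division by $\theta$, these two conditions follow from (P2), (P3) and continuity.

Let $E'\subset W$ be the finite set of all the vectors that appear in (i) and (iv). Let $\Phi'$ be the embedding given by the induction hypothesis for $B_2,\ldots,B_T$ and $E'$. For $a\in B_1$ and $a'\in B_2\times\cdots\times B_T$, define
$$\Phi(a,a')=\Psi\big(a+\delta\Phi'(a')\big).$$
This is a grid embedding for all small $\delta>0$. As $\delta\to0$,
\begin{align}
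\Phi(a,a')-\Phi(b,b')&\longrightarrow\Psi(a)-\Psi(b),\label{Lim1}\\
\delta^{-1}\big(\Phi(b,a')-\Phi(b,b')\big)&\longrightarrow D_b\big(\Phi'(a')-\Phi'(b')\big).\label{Lim2}
\end{align}

Let $S$ be admissible and nonempty, and let $w=(b,b')\notin S$. We look for a form, independent of $\delta$, that is positive on $E$, on the limits \eqref{Lim1} for $(a,a')\in S$ with $a\neq b$, and on the limits \eqref{Lim2} for $(b,a')\in S$. The first digits of the words of $S$ lie in one class $F$. By (P3), $F+V$ is a single coset of $V$. There are three cases.
\begin{itemize}
\item Suppose that $b\notin F+V$. By (P1), some $u\in\mathcal U$ is positive on $a-b$ for one $a\in F$, and hence for all $a\in F$. This form works, by (ii) and because $E\subset W$.
\item Suppose that $b\in(F+V)\setminus F$. The form $u_0\circ D_b^{-1}$ works, by (i) and (iii).
\item Suppose that $b\in F$. The set $S_b=\{a':(b,a')\in S\}$ is admissible and does not contain $b'$. So some form $u'$ is positive on $E'$ and on $\Phi'(S_b)-\Phi'(b')$. The form $u'\circ D_b^{-1}$ works, by the definition of $E'$.
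\end{itemize}
Over all $S$ and $w$ there are finitely many strict inequalities to preserve. They all hold when $\delta$ is small enough.
\end{proof}

The next lemma provides the random admissible set.

\begin{lemma}\label{LemTree}
Suppose that each of the patterns $B_1,\ldots,B_T$ has $\beta$ digits and at most $R$ classes, with $\beta\geq2R$. Let $0\leq L\leq T$, and define
\begin{equation}\label{Rec}
\rho=\beta/R^2,\qquad\epsilon_0=(e^\kappa-1)\beta^{L-T},\qquad\epsilon_{l+1}=\rho\,\epsilon_l\,e^{\beta\epsilon_l}.
\end{equation}
There is a random admissible set $S$ such that $\#S\geq\frac12(\beta/R)^L$ almost surely and
$$\E\big[e^{\kappa\#(S\cap S')}\big]\leq1+144R^2\epsilon_L.$$
\end{lemma}

\begin{proof}
Add empty classes so that each pattern has exactly $R$. Start from the empty prefix. For $l=1,\ldots,L$, each retained prefix of length $l-1$ draws one of the classes of $B_l$ uniformly, and its extensions by all the digits of that class are retained. Then each retained prefix of length $L$ is completed into one word, chosen uniformly. All the draws are independent. The resulting set $S_0$ is admissible.

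Its cardinality is the $L$-th generation of a Galton--Watson process. The offspring number has mean $\mu=\beta/R\geq2$ and is at most $\beta$, so its variance is at most $R\mu^2$. The law of the offspring may depend on the level, but these bounds do not. Hence the variance of $\#S_0/\mu^L$ is at most $R\sum_{l\geq0}\mu^{-l}\leq2R$. By the Paley--Zygmund inequality,
\begin{equation}\label{PZ}
\PP\big[\#S_0\geq\mu^L/2\big]\geq\frac1{4(1+2R)}\geq\frac1{12R}.
\end{equation}

Take two independent copies of the construction. Condition on a given prefix of length $L-l$ being retained in both, and let $I$ be the number of their common words with this prefix. Put $g_l=\E[e^{\kappa I}]-1$. Then $g_0=\epsilon_0$. Distinct classes are disjoint, so
$$g_{l+1}=\frac1{R^2}\sum_F\big((1+g_l)^{\#F}-1\big)\leq\frac1{R^2}\sum_F(\#F)\,g_l\,e^{\beta g_l}=\rho\,g_l\,e^{\beta g_l},$$
where $F$ runs over the classes of $B_{L-l}$. Thus $g_L\leq\epsilon_L$.

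Let $S$ have the law of $S_0$ given the event in \eqref{PZ}. Since $e^{\kappa\#(S_0\cap S_0')}-1$ is nonnegative, conditioning both copies multiplies its expectation by at most $(12R)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm4}}

\paragraph{Upper bound}
The sum $\sum_iY_i$ has mean $n\nu(G)$ and variance at most $n(1+\sigma^2)$. By Chebyshev's inequality, the test that rejects when it exceeds $nh_n/2$ has both errors at most $4(1+\sigma^2)/(nh_n^2)$.

\paragraph{Lower bound}

\subparagraph{The patterns}
Let $K\geq2$ be an integer and $\lambda=\sqrt2$. Consider the forms
$$y(x)=\sum_{j=1}^dx_j,\qquad z(x)=\sum_{j=1}^d(j-\lambda)x_j.$$
Since $\lambda$ is irrational, an integer vector $v$ with $z(v)=0$ also has $y(v)=0$. So we can choose $\eta>0$ such that every $v\in\{-K,\ldots,K\}^d$ satisfies either $y(v)=z(v)=0$ or $|z(v)|>\eta|y(v)|$. Take $u_0=y$ and $\mathcal U=\{y,\ \eta y+z,\ \eta y-z\}$. Then
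$$V=\Big\{x:\sum_jx_j=\sum_jjx_j=0\Big\},\qquad W=\{x:|z(x)|<\eta\,y(x)\}.$$

For a set $J$ of four indices, let $B(J)$ be the grid of vectors $a$ with $a_j\in\{0,\ldots,K-1\}$ for $j\in J$, and $a_j=0$ otherwise. Its classes are the level sets of $a\mapsto(\sum_ja_j,\sum_jja_j)$. There are $\beta=K^4$ digits and at most $R=16dK^2$ classes. Two digits are in the same class if and only if their difference is in $V$. Property (P1) holds by the choice of $\eta$.

Let $P(s)=\prod_{j\in J}(s-j)$, and define $q$ by
$$\omega_j=\frac{P(\lambda)P'(j)}{\lambda-j}\quad\text{for }j\in J,\qquad\omega_j=0\quad\text{otherwise}.$$
For a polynomial $g$ of degree at most $2$, Lagrange interpolation gives
\begin{equation}\label{Lagrange}
\sum_{j\in J}\frac{g(j)}{P'(j)}=0,\qquad\sum_{j\in J}\frac{g(j)P(\lambda)}{P'(j)(\lambda-j)}=g(\lambda).
\end{equation}
The vectors of $V$ supported on $J$ form a space of dimension two. By the first identity, they are exactly the vectors $v_j=f(j)/P'(j)$, $j\in J$, where $f$ is an affine function. If such a vector is a nonzero difference of digits, then $f$ is nonzero and has rational coefficients, so $f(\lambda)\neq0$. Applying \eqref{Lagrange} to $g=f^2$, we find
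$$y(q(v))=f(\lambda)^2>0,\qquad z(q(v))=-P(\lambda)\sum_{j\in J}\frac{f(j)^2}{P'(j)}=0.$$
This proves (P2) and (P3). Thus all the $B(J)$ are patterns for the same $\mathcal U$.

\subparagraph{Choice of the parameters}
Given a large $N$, let $m=\lceil\sqrt{\ln N}\rceil$, $K=\lfloor N^{1/(4m)}\rfloor$ and $T=dm$. Note that $K\to\infty$ and $K^4\leq e^{\sqrt{\ln N}}$. For $l=1,\ldots,T$, let $B_l=B(\{l,l+1,l+2,l+3\})$, the indices being reduced modulo $d$ to $\{1,\ldots,d\}$. Each axis is used $4m$ times. So Lemma \ref{LemNested}, with $E=\emptyset$, gives a grid with $K^{4m}\leq N$ points per axis in which all admissible sets are closed.

Apply Lemma \ref{LemTree} with $L=T-2$. Here $\rho=(16d)^{-2}<1/e$ and $\epsilon_0=(e^\kappa-1)K^{-8}$. For large $N$ we have $\beta\epsilon_0\leq1$, so the sequence \eqref{Rec} is nonincreasing. Therefore $R^2\epsilon_L\leq CK^{-4}\to0$. Since $K\geq N^{1/(4m)}/2$,
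$$\#S\geq\frac12\Big(\frac{K^2}{16d}\Big)^{dm-2}\geq\frac{N^{d/2}}{2K^4(64d)^{dm}}\geq N^{d/2}e^{-C\sqrt{\ln N}}.$$
So the last sequence can be hidden, and Lemma \ref{LemHide} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Thm15}}

\paragraph{The pattern}
Arrange the $d$ coordinates in a table with four columns and $r=\lceil d/4\rceil$ rows, the last of which may be incomplete. Let $B=\{0,\ldots,K-1\}^d$, so that $\beta=K^d$. Put two digits in the same class when they have the same row sums and the same column sums. The fourth column sum is determined by the other sums, so there are at most $R=(4K)^r(rK)^3$ classes. For $d\geq15$ we have $d>2r+6$. We can therefore fix $K$, depending on $d$ only, such that $\rho=\beta/R^2\geq2$.

Let $y_i(x)$ be the sum of the $i$-th row of $x$, and let $\Lambda=64K^3$. Set $\omega_j=\Lambda^{-i}$ when coordinate $j$ is in row $i$. Take $\mathcal U=\{u_0,u_1,\ldots,u_r\}$, where
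$$u_0=\sum_{l=1}^r\Lambda^ly_l,\qquad u_i=\sum_{l\neq i}\Lambda^ly_l-\frac{\Lambda^i}{4K^2}\,y_i\quad(1\leq i\leq r).$$
As $u_0-u_i$ is a nonzero multiple of $y_i$, the space $V$ consists of the tables whose row sums all vanish. Let $v$ be the difference of two distinct digits.

Suppose that $v\notin V$, and let $i$ be the last row with $y_i(v)\neq0$. The earlier rows satisfy
$$\Big|\sum_{l<i}\Lambda^ly_l(v)\Big|\leq8K\Lambda^{i-1}<\frac{\Lambda^i}{4K^2}.$$
Hence $u_0(v)>0$ if $y_i(v)\geq1$, and $u_i(v)>0$ if $y_i(v)\leq-1$. This is (P1).

Let $s_i$ be the sum of the squares of the entries in the $i$-th row of $v$. It is an integer less than $4K^2$, and
$$u_0(q(v))=\sum_ls_l>0,\qquad u_i(q(v))=\sum_{l\neq i}s_l-\frac{s_i}{4K^2}.$$
The first relation gives (P2). If the two digits are in the same class, then $v\in V$ and the column sums of $v$ vanish, so $v$ has at least two nonzero rows. Then $\sum_{l\neq i}s_l\geq1$ and $u_i(q(v))>0$ for every $i$. This is (P3).

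\paragraph{Choice of the parameters}
We show that any sequence with $1\leq k_N=o(N^{d/2})$ can be hidden. Take $T=\lfloor\log_KN\rfloor$ copies of the pattern. Lemma \ref{LemNested} gives a grid with $K^T\leq N$ points per axis in which all admissible sets are closed. Note that $\beta^T\geq(N/K)^d$.

Let $L$ be the least integer such that $(\beta/R)^L\geq2k_N$. Since $(\beta/R)^T\geq\beta^{T/2}$, we have $L\leq T$ for large $N$. The set of Lemma \ref{LemTree} has at least $k_N$ elements, and
$$\alpha_N:=\rho^L\epsilon_0=(e^\kappa-1)(\beta/R)^{2L}\beta^{-T}\leq Ck_N^2/N^d\longrightarrow0.$$
We claim that $\epsilon_l\leq2\rho^l\epsilon_0$ for all $l\leq L$, once $e^{2\beta\alpha_N}\leq2$. Suppose that this holds for the indices less than $l$. As $\rho\geq2$, we get $\sum_{i<l}\epsilon_i\leq2\rho^l\epsilon_0\leq2\alpha_N$. By \eqref{Rec},
$$\epsilon_l=\rho^l\epsilon_0\exp\Big(\beta\sum_{i<l}\epsilon_i\Big)\leq2\rho^l\epsilon_0,$$
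which proves the claim. Thus $R^2\epsilon_L\leq2R^2\alpha_N\to0$, and $(k_N)$ can be hidden.

If $h_n\sqrt n\to0$, we apply this to $k_N=1+2N^d\max\{h_n:\lceil n^{1/d}\rceil=N\}$, and Lemma \ref{LemHide} gives $\Gamma_n(h_n)\to1$. The matching upper bound is in Theorem \ref{Thm4}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{CorFixed}}

All our lower bounds were obtained through Lemma \ref{LemHide}. For each fixed $i\geq1$ we have $2^{id}h_n=o(\ell_n)$. So we can choose $n_1<n_2<\cdots$, product laws $\nu^{(i)}$ with positive densities, and random convex sets $G_i$, such that $\nu^{(i)}(G_i)\geq2^{id}h_{n_i}$ almost surely and
$$\E\big[\exp\big(\kappa n_i\nu^{(i)}(G_i\cap G_i')\big)\big]\leq1+1/i.$$
Transport $\nu^{(i)}$ and $G_i$ by a homothety to the cube $[2^{-i},2^{1-i}]^d$, keeping their names. Let $\nu$ be the product of the marginals $\nu_j=\sum_{i\geq1}2^{-i}\nu_j^{(i)}$. It has a positive density, and its restriction to the $i$-th cube is $2^{-id}\nu^{(i)}$. Hence $\nu(G_i)\geq h_{n_i}$ and $\nu(G_i\cap G_i')\leq\nu^{(i)}(G_i\cap G_i')$. By \eqref{Chi}, $\gamma_{n_i}(h_{n_i},\nu)\geq1-1/(2\sqrt i)$. \hfill$\blacksquare$

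\end{document}
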